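\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{dsfont}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Fc}{\mathbb{S}}

\begin{document}
\title{Universal Convex Proper Losses for More Than One Label}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex proper loss is universal if its regret bounds the regret of every
other convex proper loss, up to a loss-dependent constant. Painsky and Wornell
showed that the log-loss is universal among smooth losses that score a forecast
against one binary label. We ask what happens when the loss sees several
independent labels at once, and is convex in the forecast for every realization
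of them. The log-loss is then no longer universal. For $n\geq2$ i.i.d.\ labels
over a finite alphabet, its place is taken by a collision loss, whose regret is
a multiple of the Hellinger divergence of order $n$ (chi-square, for $n=2$).
For binary labels we find the optimal constant in terms of the slope of the
loss at $1/2$. For nonnegative losses normalized by their largest Bayes risk,
we give a constant that depends neither on the alphabet nor on $n$. We then
consider a batch of binary instances, each with its own forecast and its own
labels. Here a universal loss exists if and only if at most one instance has a
single label, and we determine its regret up to constant factors. In
particular, two instances with one label each admit no universal loss at all.
\end{abstract}

\section{Introduction}
\label{intro}

Suppose that a weather service announces a chance of rain without knowing how
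it will be judged. Painsky and Wornell \cite{pw18} gave it a reason to optimize
the log-loss: the regret under any smooth, proper and convex loss is at most a
constant times the Kullback-Leibler (KL) divergence. Their evaluator compares
one forecast with one outcome. Other evaluators look at more. One may collect
$n$ independent days with the same conditions and score the forecast against
all of them together. Another may score the forecasts for several distant
cities jointly, and charge extra when they fail on the same day. In learning,
the first situation arises when an example is labeled by several annotators,
and the second when the objective of a batch is not a sum over its examples.
Is the log-loss still a safe choice against such evaluators? If it is not, is
any loss?

In this work we answer both questions, for losses that are proper and are
convex in the forecast for each realization of the labels. When one forecast is
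scored against $n$ i.i.d.\ labels over a finite alphabet, the universal
divergence is the Hellinger divergence of order $n$. The KL divergence is the
first member of this sequence and chi-square is the second. When several binary
forecasts are scored jointly against independent labels, the answer depends on
how the labels are distributed among the instances. If two instances have one
label each, every loss is beaten by another one, by an unbounded factor. In all
other cases a universal loss exists, and we construct it.

The closest earlier results are those of \cite{pw18} and of its journal version
\cite{pw20}. They cover binary losses and certain Bregman divergences over
larger alphabets, and the binary case rests on the description of convex proper
losses by their weight functions \cite{reid2010}. Related extremal properties
of the log-loss are known for mixable losses \cite{vanerven2012,vovk2015}. All
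of these concern a single label, where the regret is a Bregman divergence
\cite{savage1971}. With several labels it need not be one. Nor can we simply
pass to the product alphabet, since product distributions do not form a convex
set and our convexity assumption refers to the marginals. Losses with several
observations were introduced to property elicitation by Casalaina-Martin
\textit{et al.} \cite{casalaina2017}, who asked which statistics they can
elicit. Frongillo, Kimpara and Waggoner \cite{frongillo2022} characterized the
divergences that can be implemented from a fixed number of samples. To our
knowledge, the existence of a largest regret among convex losses of this kind
has not been considered.

\section{Basic Definitions}
\label{basic}

Let $Y$ be a collection of independent labels with distribution $P_p$, where
the parameter $p$ and its forecast $q$ belong to a convex set $\Fc$. We study
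two models.
\begin{itemize}
\item \textit{Repeated labels.} Here $\Fc$ is the set of strictly positive
distributions on $\{1,\dots,m\}$, and $Y=(Y_1,\dots,Y_n)$ is drawn i.i.d.\ from
$p$. In the binary case we use the alphabet $\{0,1\}$ and identify $p$ with the
probability of $1$.
\item \textit{A batch.} Here $\Fc=(0,1)^k$. There are $k$ instances, and
instance $i$ has $n_i\geq1$ labels, each Bernoulli with parameter $p_i$.
\end{itemize}
A \textit{loss} is a family of functions $l_y:\Fc\to\mathbb{R}$, one for each
realization $y$. Its \textit{expected loss}, \textit{Bayes risk} and
\textit{regret} are
\[
L(p,q)=\sum_yP_p(y)\,l_y(q),\qquad G(p)=L(p,p),\qquad
\Delta L(p,q)=L(p,q)-G(p).
\]
The loss is \textit{proper} if $\Delta L\geq0$. We call it \textit{admissible}
if it is proper and every $l_y$ is convex. No smoothness is assumed. An
admissible loss $l^*$ is \textit{universal} if for every admissible $l$ in the
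same model there is a finite $C$ such that
$\Delta L(p,q)\leq C\,\Delta L^*(p,q)$ for all $p,q\in\Fc$.

A finite convex function on $\Fc$ is bounded from below, and adding a constant
to $l_y$ leaves the regret unchanged. We may therefore take $l\geq0$ whenever
convenient. We write $B(l)=\sup_pG(p)$. This is finite, since
$G(p)\leq\max_yl_y(q)$ for any fixed $q$.

The \textit{Hellinger divergence of order $n$} (see \cite{sason2016}) is
\[
H_n(p\|q)=\frac{1}{n-1}\Big(\sum_a\frac{p_a^n}{q_a^{n-1}}-1\Big)
\quad(n\geq2),\qquad H_1=\KL ,
\]
with natural logarithms throughout. It is an increasing function of the R\'enyi
divergence of order $n$, and $H_2$ is the chi-square divergence. For every
$n\geq1$, its derivative with respect to $q$ in a direction $v$ with
$\sum_av_a=0$ is
\begin{align}
\label{dH}
\partial_vH_n(p\|q)=-\sum_av_a\,(p_a/q_a)^n .
\end{align}
For $n\geq2$ repeated labels, define the \textit{collision loss}
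\[
l^{\mathrm{col}}_y(q)=\frac{\mathds{1}\{y_1=\dots=y_n\}}{q_{y_1}^{\,n-1}} .
\]
This is a weighted form of the familiar collision estimator of a power sum
\cite{acharya2017}. It is admissible, its Bayes risk is identically $1$, and
its regret is $(n-1)H_n$. Table \ref{examples} lists further examples.

\begin{table}[!ht]
\caption{Examples of admissible losses ($h$ is the Shannon entropy and
$D_i=\KL(p_i\|q_i)$)}
\label{examples}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Loss & Labels & $l_y(q)$ & $\Delta L(p,q)$\\
\hline\hline
Log-loss & $n$ repeated & $-\sum_j\log q_{y_j}$ & $n\KL(p\|q)$\\
\hline
Paired quadratic & $2$ repeated, binary & $(y_1-q)(y_2-q)$ & $(p-q)^2$\\
\hline
Collision & $n\geq2$ repeated & $\mathds{1}\{y_1=\dots=y_n\}\,q_{y_1}^{1-n}$
& $(n-1)H_n(p\|q)$\\
\hline
Product log-loss & batch, $k=2$, $n_1=n_2=1$
& $\prod_i\big(1-\log P_{q_i}(y_i)\big)$
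& $D_1D_2+(1+h(p_2))D_1+(1+h(p_1))D_2$\\
\hline
\end{tabular}
\end{table}

\section{Main Results}

We begin with repeated binary labels.

\begin{theorem}
\label{binary}
Let $l$ be an admissible loss for $n\geq1$ repeated binary labels. Then every
$l_y$ is continuously differentiable, and for all $p,q\in(0,1)$,
\[
\Delta L(p,q)\leq C(l)\,H_n(p\|q),\qquad\text{where}\quad
C(l)=\max_y\big|l_y'(\tfrac12)\big| .
\]
For every $n$ there is an admissible loss with $C(l)=1$ for which no smaller
constant is valid.
\end{theorem}
The proof is given in Appendix A.

For a smooth loss and $n=1$ we have $C(l)=-\frac12G''(\frac12)$, which is the
threshold in \cite[Theorem 1]{pw18}. For $n\geq2$ the theorem says that the
collision loss is universal. The log-loss is not, since for fixed $p$ the
divergence $H_n(p\|q)$ grows like $q^{1-n}$ as $q\to0$. The difference between
the two is invisible near $q=p$, as the next statement shows.

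\begin{corollary}
\label{local}
Under the assumptions of Theorem \ref{binary}, for fixed $p\in(0,1)$ and
$dp\to0$,
\[
\Delta L(p,p+dp)\leq C(l)\,\frac{dp^2}{2}\,\mathcal{I}_n(p)+O(|dp|^3),
\]
where $\mathcal{I}_n(p)=n/(p(1-p))$ is the Fisher information of the $n$
labels.
\end{corollary}
This is also proved in Appendix A.

We next allow an arbitrary finite alphabet, with no separability assumption.
Let $\kappa_n=(n+1)^{n+1}/n^n<e(n+1)$.

\begin{theorem}
\label{alphabet}
Let $l\geq0$ be an admissible loss for $n\geq1$ repeated labels over a finite
alphabet. Then for all $p,q\in\Fc$,
\begin{align}
\label{main_alphabet}
\Delta L(p,q)\leq2\kappa_n\,B(l)\,H_n(p\|q).
\end{align}
In particular, for $n\geq2$ the collision loss is universal, and
\begin{align}
\label{absolute}
\Delta L(p,q)\leq\tfrac{27}{2}\,B(l)\,\Delta L^{\mathrm{col}}(p,q).
\end{align}
For $n\geq2$, the factor $2\kappa_n$ in (\ref{main_alphabet}) cannot be
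replaced by a number smaller than $(1-\frac1n)\kappa_n$, even for binary
labels.
\end{theorem}
The proof is given in Appendix B.

Recall that $B(l^{\mathrm{col}})=1$. Thus, among nonnegative admissible losses
with Bayes risk at most $1$, the collision loss has the largest regret at every
pair $(p,q)$, up to a factor that is the same for all alphabets and all
$n\geq2$.

It matters that each $l_y$ is convex, and not only the expected loss. For $m=3$
and $n=2$, the loss $(\mathds{1}\{y_1=1\}-q_1)(\mathds{1}\{y_2=1\}-q_1)/q_3$
has $L(p,q)=(p_1-q_1)^2/q_3$, which is convex in $q$ and minimal at $q=p$. Yet
its ratio to $H_2$ is unbounded as $p_3=q_3\to0$.

We now turn to batches. For $p,q\in(0,1)^k$, let
\[
D_i=\KL(p_i\|q_i),\qquad
\rho_i=\max\Big\{\frac{p_i}{q_i},\frac{1-p_i}{1-q_i}\Big\},\qquad
F=\{i:\rho_i>2\}.
\]
The set $F$ contains the instances in which some outcome is underestimated by
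more than a factor of two. For a nonempty set $I$ of instances put
$T_I=\min_{i\in I}\min\{q_i,1-q_i\}\cdot\prod_{i\in I}\rho_i^{n_i}$, and define
\begin{align}
\label{U}
U(p,q)=\sum_{i=1}^kD_i+\sum_{\emptyset\neq I\subseteq F}T_I
+\sum_{i:\,n_i=1}D_i\sum_{\emptyset\neq I\subseteq F\setminus\{i\}}T_I .
\end{align}

\begin{theorem}
\label{batch}
Consider a batch of $k$ binary instances with $n_1,\dots,n_k\geq1$ labels. A
universal loss exists if and only if at most one of the $n_i$ equals $1$. In
that case,
\begin{enumerate}
\item[(a)] every admissible loss satisfies $\Delta L\leq C\,U$, where $C$
depends on the loss and on $n_1,\dots,n_k$ but not on $p,q$;
\item[(b)] some admissible loss satisfies $\Delta L\geq U$.
\end{enumerate}
\end{theorem}
Parts (a) and (b) are proved in Appendices C and D, and the nonexistence
statement in Appendix E.

It follows that in a batch the log-loss is universal only if there is one label
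in total. Indeed, if some $n_i\geq2$ then it fails to dominate the collision
loss of instance $i$. If $k\geq2$ and all $n_i=1$, then no loss is universal.

\section{Illustrations}

We give two examples. The first shows what the log-loss misses. Take two
repeated binary labels, with $p=\epsilon$ and $q=\epsilon^3$. As
$\epsilon\to0$,
\[
\KL(p\|q)\leq2\epsilon\log\frac1\epsilon\to0,\qquad
H_2(p\|q)\sim\frac1\epsilon\to\infty .
\]
These forecasts become perfect according to the log-loss, while their regret
under a fixed admissible loss diverges. In contrast, $H_2\to0$ forces the
regret of every admissible two-label loss to vanish, by Theorem \ref{binary}.

The second example is a batch of two instances with $p=(\frac12,\frac12)$ and
$q_1,q_2<\frac14$. By (\ref{U}), the universal regret is of the order of
\[
\frac{1}{q_1q_2(q_1+q_2)}\quad\text{if }(n_1,n_2)=(2,2),\qquad\qquad
\frac{1}{q_2}\Big(\frac{1}{q_1+q_2}+\log\frac1{q_1}\Big)
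\quad\text{if }(n_1,n_2)=(1,2).
\]
On the diagonal $q=(s,s)$ these are $s^{-3}$ and $s^{-2}$, the rates of four
and of three repeated labels. For $(n_1,n_2)=(1,1)$ one would therefore expect
$s^{-1}$. Appendix E shows that this rate is just out of reach: every rate
$s^{\epsilon-1}$ can be reached or exceeded, but every admissible regret is
integrable in $s$ near $0$.

The reason can be seen in the natural candidate
$(p_1-q_1)(p_2-q_2)/(q_1+q_2)$ for the interaction between the instances. When
all labels are zero it charges $q_1q_2/(q_1+q_2)$, which is concave. A second
label on instance 2 makes the term $(p_2-q_2)^2/(q_1+q_2)$ available. Its
charge is $q_2^2/(q_1+q_2)$, and the two charges add up to the linear function
$q_2$. This cancellation drives the construction in Appendix D.

\section{Conclusions and Discussion}

We have shown that the universality of the log-loss is tied to scoring one
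label at a time. With $n$ repeated labels, the order of the universal
divergence is the number of labels. In a binary batch, a universal loss exists
exactly when at most one instance has a single label. A learner who may be
judged by a convex proper objective that couples its labels cannot, therefore,
rely on a small cross-entropy regret alone.

Our statements concern expected regret. The collision loss takes very large
values on rare events, and we make no claim about how well it can be minimized
from a sample. We also leave open the exact constant in (\ref{main_alphabet}),
which for $n\geq2$ we locate within a factor of $2n/(n-1)$, and the extension
of Theorem \ref{batch} to larger alphabets.

\section*{Appendix A: Proofs of Theorem \ref{binary} and Corollary \ref{local}}

Derivatives of $L(p,q)$ are taken with respect to $q$. We write
$x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The following lemma holds in both
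models.

\begin{lemma}
\label{basic_lemma}
Let $l$ be admissible and let $v$ be a direction parallel to $\Fc$. Every $l_y$
is continuously differentiable, and
\begin{align}
\label{stationary}
\sum_yP_q(y)\,\partial_vl_y(q)=0 .
\end{align}
Let $M_v(q)=\frac12\sum_yP_q(y)|\partial_vl_y(q)|$ and $W(y)=P_p(y)/P_q(y)$.
Then
\begin{align}
\label{osc}
|\partial_vL(p,q)|\leq M_v(q)\big(\max_yW(y)-\min_yW(y)\big).
\end{align}
If, in addition, $l\geq0$ and $r=q+tv\in\Fc$ for some $t>0$, then
\begin{align}
\label{step}
M_v(q)\leq\frac{B(l)}{t}\,\max_y\frac{P_q(y)}{P_r(y)} .
\end{align}
\end{lemma}

\begin{IEEEproof}
The convex functions $g_y(t)=l_y(q+tv)$ are all differentiable outside a
countable set. At such $t$, properness at $q+tv$ gives
$\sum_yP_{q+tv}(y)g_y'(t)=0$. Letting $t\downarrow0$ and $t\uparrow0$, we see
that the right derivatives at $0$ have $P_q$-mean zero, and so do the left
derivatives. Each right derivative is at least the left one and $P_q(y)>0$, so
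they coincide. A convex function with two-sided directional derivatives
throughout an open set is continuously differentiable there
\cite[Theorem 25.2 and Corollary 25.5.1]{rockafellar}. This also proves
(\ref{stationary}).

By (\ref{stationary}), both $(\partial_vl_y)_+$ and $(\partial_vl_y)_-$ have
$P_q$-mean $M_v(q)$. Now $\partial_vL(p,q)$ is the difference between the
$P_q$-means of $W(\partial_vl_y)_+$ and $W(\partial_vl_y)_-$. Each of them lies
between $M_v\min W$ and $M_v\max W$, which gives (\ref{osc}).

Finally, convexity and $l\geq0$ give $t(\partial_vl_y(q))_+\leq l_y(r)$. Hence
$tM_v(q)\leq\sum_yP_q(y)l_y(r)\leq G(r)\max_yP_q(y)/P_r(y)$.
\end{IEEEproof}

We now prove Theorem \ref{binary}. Each $l_y'$ is nondecreasing, so
$l_y'(q)\leq C(l)$ for $q\leq\frac12$ and $l_y'(q)\geq-C(l)$ for
$q\geq\frac12$. Since $M_1(q)$ is the mean of the positive part of $l'_y(q)$ as
well as of its negative part, $M_1(q)\leq C(l)$ for all $q$. The extreme values
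of $W$ are $(p/q)^n$ and $((1-p)/(1-q))^n$, while (\ref{dH}) reads
\begin{align}
\label{dHbinary}
\partial_qH_n(p\|q)=\Big(\frac{1-p}{1-q}\Big)^n-\Big(\frac pq\Big)^n .
\end{align}
So (\ref{osc}) gives $|\partial_qL|\leq C(l)|\partial_qH_n|$. The derivative
(\ref{dHbinary}) has the sign of $q-p$, and integration from $p$ to $q$ proves
the inequality.

For sharpness, take
\begin{align}
\label{extremal}
l_{0\cdots0}(q)=q,\qquad
l_{1\cdots1}(q)=\int_q^1\Big(\frac{1-s}{s}\Big)^nds,\qquad
l_y=0\ \text{ otherwise}.
\end{align}
These functions are convex, $C(l)=1$, and
$\partial_qL(p,q)=(1-q)^n\,\partial_qH_n(p\|q)$. Thus the loss is proper, and
$\Delta L/H_n\to1$ as $p,q\to0$ with $p\neq q$.

Corollary \ref{local} follows from Taylor's formula, because (\ref{dHbinary})
vanishes at $q=p$ and its derivative there is $\mathcal{I}_n(p)$.
\hfill$\square$

\section*{Appendix B: Proof of Theorem \ref{alphabet}}

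Let $r\in\Fc$ and let $\mu$ be any distribution on the alphabet. The point
$r+\frac{1}{n+1}(\mu-r)$ is coordinatewise at least $\frac{n}{n+1}r$, so
(\ref{step}) gives $M_{\mu-r}(r)\leq\kappa_nB(l)$. As $v\mapsto M_v(r)$ is a
seminorm, any two distributions $\mu,\nu$ satisfy
\begin{align}
\label{Mbound}
M_{\mu-\nu}(r)\leq2\kappa_nB(l).
\end{align}

We move a point $r$ from $q$ to $p$ by clipping the ratios $p_a/r_a$ at both
ends, a device familiar from robust testing \cite{huber1965}. Suppose that
$r\neq p$. Let $\beta>\alpha$ be the largest and smallest ratios, attained on
the sets $A^+$ and $A^-$. Move in the direction $v=\mu-\nu$, where $\mu$ and
$\nu$ are $p$ conditioned on $A^+$ and on $A^-$. The ratios within each of
these sets remain equal, $1/\beta$ increases linearly, $1/\alpha$ decreases
linearly, and the other ratios do not change. Stop as soon as $\alpha$ or
$\beta$ meets another value of the ratio, and repeat. All ratios stay in their
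initial range, so $r$ stays in $\Fc$. Each stop reduces the number of distinct
ratios, so we arrive at $p$ after at most $m-1$ segments.

On each segment $P_p/P_r$ takes values in $[\alpha^n,\beta^n]$, and
$\partial_vH_n(p\|r)=-(\beta^n-\alpha^n)$ by (\ref{dH}). From (\ref{osc}) and
(\ref{Mbound}),
\[
-\partial_vL(p,r)\leq2\kappa_nB(l)\,\big(-\partial_vH_n(p\|r)\big).
\]
Integration along the path gives (\ref{main_alphabet}). Inequality
(\ref{absolute}) follows, since $2\kappa_n/(n-1)$ equals $27/2$ for $n=2$ and
is less than $4e$ for $n\geq3$.

For the last statement, the nonnegative loss (\ref{extremal}) has
\[
G(q)\leq q(1-q)^n+q^n(1-q)^n\int_q^\infty s^{-n}ds
=\frac{n}{n-1}\,q(1-q)^n\leq\frac{n}{(n-1)\kappa_n},
\]
while $\sup\Delta L/H_n=1$. \hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{batch}(a)}

From now on, $\lesssim$ and $O(\cdot)$ hide constants that depend only on the
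loss and on $n_1,\dots,n_k$. Let $l\geq0$ be admissible. Apply (\ref{step})
with a step of length $\frac14$ in coordinate $i$, upwards if $q_i\leq\frac12$
and downwards otherwise. Then $P_q/P_r\leq2^{n_i}$. Together with (\ref{osc}),
this gives
\begin{align}
\label{gradient}
P_q(y)\,|\partial_il_y(q)|\lesssim1,\qquad
|\partial_iL(p,q)|\lesssim\max_y\Big|\frac{P_p(y)}{P_q(y)}-1\Big| .
\end{align}

An instance with a single label requires a finer estimate. When $n_1=1$, write
$y=(b,z)$, where $b$ is the label of instance 1 and $z$ collects the rest. The
probability $P_q(z)$ does not depend on $q_1$.

\begin{lemma}
\label{single}
Let $l\geq0$ be admissible, with $n_1=1$ and the other $n_i$ arbitrary. If
$q_1\leq\frac12$, then
\begin{align}
\label{logbound}
P_q(z)\,l_{1z}(q)\lesssim\log\frac1{q_1}.
\end{align}
If also $q_j\leq\frac12$ for some $j\neq1$, then
\begin{align}
\label{refined}
P_q(z)\,|\partial_jl_{1z}(q)|\lesssim\frac1{q_j}+\log\frac1{q_1}.
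\end{align}
\end{lemma}

\begin{IEEEproof}
At $q_1=\frac12$ the left side of (\ref{logbound}) is at most $2B(l)$. Its
derivative in $q_1$ is $O(1/q_1)$ by (\ref{gradient}). This proves
(\ref{logbound}).

For (\ref{refined}), freeze all coordinates except $t=q_1$ and $x=q_j$; the
constants below do not depend on the frozen values. Write $\pi_z(x)=P_q(z)$.
For $t,x\leq\frac12$ we have $\partial_xl_{1z}(t,x)\leq4l_{1z}(t,x+\frac14)$
and $\pi_z(x)\leq2^{n_j}\pi_z(x+\frac14)$. So (\ref{logbound}) gives
\begin{align}
\label{positive}
\pi_z(x)\,\big(\partial_xl_{1z}(t,x)\big)_+\lesssim\log(1/t).
\end{align}
To bound the negative part, fix $x\leq\frac12$ and define
\[
\Phi_b(t)=\sum_z\int_{x/2}^x\pi_z(u)\,\partial_ul_{bz}(t,u)\,du,\qquad
b\in\{0,1\}.
\]
By (\ref{stationary}), $(1-t)\Phi_0(t)+t\Phi_1(t)=0$. Since
$|\pi_z'(u)|\leq n_j\pi_z(u)/u$ for $u\leq\frac12$, integration by parts shows
that every continuously differentiable $g$ satisfies
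\[
\Big|\int_{x/2}^x\pi_z(u)g'(u)\,du\Big|
\leq(2+n_j)\max_{x/2\leq u\leq x}\pi_z(u)|g(u)| .
\]
We use this twice. With $g=l_{1z}(t,\cdot)$ and (\ref{logbound}), it gives
$|\Phi_1(t)|\lesssim\log(1/t)$, and hence $\Phi_0(t)\to0$ as $t\to0$. With
$g=l_{0z}(t,\cdot)-l_{0z}(t',\cdot)$, it gives
$|\Phi_0(t)-\Phi_0(t')|\lesssim|t-t'|$ for $t,t'\leq\frac12$, because
$\pi_z|\partial_tl_{0z}|\lesssim1$ there by (\ref{gradient}). Letting $t'\to0$
yields $|\Phi_0(t)|\lesssim t$, and therefore $|\Phi_1(t)|\lesssim1$. Combining
this with (\ref{positive}),
\[
\sum_z\int_{x/2}^x\pi_z(u)\,\big(\partial_ul_{1z}(t,u)\big)_-\,du
\lesssim1+x\log(1/t).
\]
By convexity, the negative part is nonincreasing in $u$. Also
$\pi_z(u)\geq2^{-n_j}\pi_z(x)$ on $[x/2,x]$. Hence
$x\,\pi_z(x)(\partial_xl_{1z}(t,x))_-\lesssim1+x\log(1/t)$, which together with
(\ref{positive}) proves (\ref{refined}).
\end{IEEEproof}

Assume now that $n_i\geq2$ for all $i\geq2$. Exchanging the symbols $0$ and $1$
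in some instances preserves $U$ and replaces $l$ by one of $2^k$ admissible
losses. We may thus assume that $q_i\leq p_i$, so that $\rho_i=p_i/q_i$, for
all $i$. Then $q_i<\frac12$ for $i\in F$. The function
$\varphi(x)=x\log x-x+1\geq0$ satisfies $\varphi(x)\geq(x-1)^2/4$ for $x\leq2$
and $\varphi(x)\geq(x\log x)/4$ for $x\geq2$. The first bound shows that
$H_2\leq4\KL$ when all likelihood ratios are at most $2$. The second shows that
\begin{align}
\label{KLfar}
p_i\log\rho_i\leq4q_i\varphi(\rho_i)\leq4D_i\qquad(i\in F).
\end{align}
We move the forecast from $p$ to $q$, one coordinate at a time, in three
stages. The \textit{cost} of a move is the resulting increase of $L(p,\cdot)$.

\textit{Stage 1.} Lower each coordinate from $p_i$ to
$r_i=\max\{q_i,p_i/2\}$, in increasing order of
\[
\delta_i=\frac{p_i}{r_i}-\frac{1-p_i}{1-r_i}=\frac{p_i-r_i}{r_i(1-r_i)}\leq2 .
\]
While coordinate $i$ moves, the likelihood ratio of each single label is within
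$\delta_i$ of $1$. So $|\partial_iL|\lesssim\delta_i$ by (\ref{gradient}), and
the cost is at most a constant times
$(p_i-r_i)\delta_i=H_2(p_i\|r_i)\leq4\KL(p_i\|r_i)\leq4D_i$. Only the
coordinates in $F$ remain to be moved.

\textit{Stage 2.} This stage takes place only if $n_1=1$ and $1\in F$. Lower
coordinate 1 from $p_1/2$ to $q_1$. When its value is $x$, (\ref{gradient})
gives $|\partial_1L|\lesssim p_1/x$. By (\ref{KLfar}), the cost is $O(D_1)$.

\textit{Stage 3.} Lower each remaining coordinate $j\in F$ from $p_j/2$ to
$q_j$, in decreasing order of $q_j$. All of these have $n_j\geq2$. Let $I$
consist of $j$ and of the coordinates moved earlier in this stage, so that
$q_j=\min_{i\in I}q_i$. Let $x$ be the current value of coordinate $j$, and put
\[
R(x)=\Big(\frac{p_j}{x}\Big)^{n_j}\prod_{i\in I\setminus\{j\}}\rho_i^{n_i},
\qquad\text{so that}\qquad
\int_{q_j}^\infty R(x)\,dx\leq T_I,\qquad
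\int_{q_j}^\infty\frac{R(x)}{x}\,dx\leq\frac{T_I}{q_j}.
\]
If Stage 2 did not take place, (\ref{gradient}) gives
$|\partial_jL|\lesssim R(x)$, and the cost is $O(T_I)$. If it did and
$q_j\leq q_1$, then (\ref{gradient}) gives $|\partial_jL|\lesssim\rho_1R(x)$,
and the cost is at most a constant times $\rho_1T_I=T_{I\cup\{1\}}$. If it did
and $q_j>q_1$, write
\[
\partial_jL=\sum_zP_p(z)\big[(1-p_1)\,\partial_jl_{0z}
+p_1\,\partial_jl_{1z}\big].
\]
The likelihood ratio of $z$ at the current forecast is $O(R(x))$. Applying
(\ref{gradient}) to the first term and (\ref{refined}) to the second, we get
$|\partial_jL|\lesssim R(x)\big(1+p_1/x+p_1\log(1/q_1)\big)$. The cost is thus
at most a constant times
\[
T_I+\frac{p_1}{q_j}\,T_I+p_1\log\frac1{q_1}\;T_I
\leq T_I+T_{I\cup\{1\}}+(4D_1+1)\,T_I ,
\]
where we used (\ref{KLfar}) and $p_1\log(1/p_1)\leq1$.

There are at most $2k$ moves, and each costs $O(U(p,q))$. \hfill$\square$

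\section*{Appendix D: Proof of Theorem \ref{batch}(b)}

We specify losses through their expectations, using unbiased estimation of
polynomials as in \cite{casalaina2017,frongillo2022}. Let $L(p,q)$ be a
polynomial in $p$, of degree at most $n_i$ in $p_i$, whose coefficients are
functions of $q$. Replacing each power $p_i^d$ by the product of the first $d$
labels of instance $i$ gives a loss with expectation $L$. Every $l_y$ is then
the constant coefficient plus some of the other coefficients. Consequently,
\textit{the loss is admissible if all coefficients are convex and $L(p,\cdot)$
is stationary at $p$.}

Primes now denote derivatives in $q$ along an arbitrary direction $v$. Call a
positive $C^2$ function $g$ \textit{firm} if $(g')^2\leq Kgg''$ at all points
and in all directions, for some $K>0$. Firm functions are convex, and
log-convex $C^2$ functions are firm with $K=1$. Sums of firm functions are
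firm, by the Cauchy-Schwarz inequality.

Again let $n_i\geq2$ for all $i\geq2$. Fix a set $I$ with
$N=\sum_{i\in I}n_i\geq2$; until further notice, all indices range over $I$.
Orient each pair of distinct indices as $(i,j)$ with $n_i\geq2$, and let
$\mathcal{E}$ be the set of these oriented pairs. This is where the assumption
on the $n_i$ is used. With $\theta=(\sum_i1/q_i)^{-1}$ and $f_i=p_i/q_i$,
define
\begin{align}
\label{LI}
L_I(p,q)={}&\theta\Big[\prod_if_i^{n_i}-1-\sum_in_i(f_i-1)\Big]
+(N-1)\sum_{(i,j)\in\mathcal{E}}\frac{(p_i-q_i)^2}{q_i+q_j}\nonumber\\
&+A\sum_{i,j}\big[q_i+q_j-(p_i+p_j)\log(q_i+q_j)\big]+\sum_i(q_i^2-2p_iq_i).
\end{align}
The third term runs over all ordered pairs, including $i=j$, and $A$ is a large
constant. All four terms are stationary at $q=p$, where the first vanishes and
the other three are minimal. We claim that every nonzero coefficient of $L_I$
is firm, after adding a constant to it. Such additions do not affect the
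regret.

Put $g_i=v_i/q_i$ and $w_i=\theta/q_i$, so that $\sum_iw_i=1$. Direct
differentiation gives
\begin{align}
\label{theta}
\theta'=\theta\sum_iw_ig_i,\qquad
\theta''=2\theta\Big[\Big(\sum_iw_ig_i\Big)^2-\sum_iw_ig_i^2\Big]
=-2\sum_{i<j}\frac{\theta^3}{q_iq_j}(g_i-g_j)^2 .
\end{align}
For $i\neq j$, the same formulas apply to $\theta_{ij}=q_iq_j/(q_i+q_j)$ with
$\{i,j\}$ in place of $I$. Note that $\theta\leq\theta_{ij}$.

\textit{Coefficients of degree at least two.} These are positive combinations
of the log-convex functions $1/(q_i+q_j)$ and of $\theta\prod_iq_i^{-n_i}$. The
latter is log-convex as well. It suffices to check this when all exponents are
$1$, and then (\ref{theta}) and $(1-w_i)^2\geq\sum_{j\neq i}w_j^2$ give
\[
\Big(\log\frac{\theta}{\prod_iq_i}\Big)''
=\sum_i(1-w_i)^2g_i^2+\sum_{i\neq j}w_iw_jg_ig_j
\geq\sum_{i<j}(w_jg_i+w_ig_j)^2\geq0 .
\]

\textit{The constant coefficient.} Since $q_i^2/(q_i+q_j)=q_i-\theta_{ij}$, it
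equals
\[
(N-1)\Big(\theta-\sum_{i<j}\theta_{ij}\Big)+\sum_iq_i^2
+\text{a linear function}.
\]
The first term is convex, by (\ref{theta}) and $\theta\leq\theta_{ij}$. So the
second derivative of the coefficient is at least $2\sum_iv_i^2$. Its gradient
is bounded, because $\partial_i\theta=w_i^2\leq1$, and likewise for
$\theta_{ij}$. It is therefore firm once a constant is added to make it at
least $1$.

\textit{The coefficient of $p_i$.} It equals
\[
\lambda_i=-n_iw_i-2(N-1)\sum_{j:(i,j)\in\mathcal{E}}\frac{q_i}{q_i+q_j}-2q_i
-2A\sum_j\log(q_i+q_j).
\]
Let $V=\sum_jv_j^2/(q_i+q_j)^2$, so that $|g_i|\leq2\sqrt V$. For $j\neq i$ we
have $\theta^2\leq q_j\theta_{ij}$, and so $w_iw_j|g_j|\leq|v_j|/(q_i+q_j)$.
Using $\theta''\leq0$, we obtain
\[
w_i'=\sum_{j\neq i}w_iw_j(g_j-g_i)=O(\sqrt V),\qquad
w_i''=\frac{\theta''}{q_i}-2g_iw_i'\leq O(V).
\]
The first derivative of $q_i/(q_i+q_j)$ is at most
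$(|v_i|+|v_j|)/(q_i+q_j)\leq3\sqrt V$ in absolute value, and its second
derivative is at most $18V$ in absolute value. The function
$-\sum_j\log(q_i+q_j)$ has first derivative $O(\sqrt V)$ and second derivative
\[
\sum_j\frac{(v_i+v_j)^2}{(q_i+q_j)^2}\geq\frac{V}{2k+2},
\]
because $v_j^2\leq2(v_i+v_j)^2+2v_i^2$ and the term $j=i$ on the left is
$g_i^2$. Thus, for a large enough $A$, we have $\lambda_i''\geq V$ and
$\lambda_i'=O(\sqrt V)$. As $\lambda_i$ is bounded from below, it too becomes
firm after adding a constant. This proves the claim.

So $L_I$ defines an admissible loss whose functions $l_y$ are all firm. Its
regret is at least the first term of (\ref{LI}). If $f_i>2$ for all $i\in I$,
then expanding $\prod_i(1+(f_i-1))^{n_i}$ and using $N\geq2$ shows that this
term is at least
\[
\theta\prod_{i\in I}(f_i-1)^{n_i}\geq2^{-N}k^{-1}\,T_I .
\]
Sum these losses over all $I$ with $N\geq2$ and over all $2^k$ exchanges of the
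symbols $0$ and $1$, and add the log-loss. The regret of the sum is at least a
positive constant times the first two sums in (\ref{U}). The only set left out
is $I=\{1\}$ when $n_1=1$, and then $T_{\{1\}}\lesssim D_1$ by (\ref{KLfar}).

It remains to account for the third sum, when $n_1=1$ and $k\geq2$. Let
$\tilde l$ be the sum of the above losses over the nonempty sets $I\not\ni1$
and all exchanges of symbols. It does not involve instance 1, its functions
$\tilde l_z$ are firm with a common constant $K$, and
$\Delta\tilde L\gtrsim\sum_{\emptyset\neq I\subseteq F\setminus\{1\}}T_I$. Let
$u=K-\log P_{q_1}(b)$, which satisfies $uu''\geq K(u')^2$. The loss
$u\,\tilde l_z$ is convex, since
\[
(u\,\tilde l_z)''=u''\tilde l_z+u\,\tilde l_z''+2u'\tilde l_z'
\geq2\sqrt{uu''\,\tilde l_z\tilde l_z''}-2|u'\tilde l_z'|\geq0 .
\]
(With $K=1$, this also covers the last row of Table \ref{examples}.) By
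independence, its expectation is a product of two positive factors, each
minimal at $q=p$. So it is proper, and its regret is at least
$D_1\Delta\tilde L$. Adding it to the previous sum and rescaling gives
$\Delta L\geq U$. By part (a), this loss is universal. \hfill$\square$

\section*{Appendix E: Proof of Nonexistence in Theorem \ref{batch}}

Suppose that $n_1=n_2=1$. Given a universal loss, fix $p_i=q_i=\frac12$ for
$i\geq3$ and average over the labels of those instances. The result is an
admissible loss for instances 1 and 2. It is universal for them, since each of
their admissible losses is also admissible for the whole batch. It therefore
suffices to treat $k=2$. Write $c=(\frac12,\frac12)$.

\textit{Step 1: every admissible loss satisfies}
\begin{align}
\label{integrable}
\int_0^{1/4}\Delta L\big(c,(s,s)\big)\,ds<\infty .
\end{align}
Take $l\geq0$. For $q_1,q_2\leq\frac12$ we have $l_{00}\leq4B(l)$, and
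(\ref{logbound}) applied to either instance gives
\begin{align}
\label{sizes}
l_{10}\lesssim\log\frac1{q_1},\qquad l_{01}\lesssim\log\frac1{q_2},\qquad
l_{11}\lesssim\min\Big\{\frac1{q_2}\log\frac1{q_1},\
\frac1{q_1}\log\frac1{q_2}\Big\}.
\end{align}
Let $a=l_{11}-l_{10}-l_{01}+l_{00}$. The expected loss is affine in each $p_i$,
and by (\ref{stationary}) its gradient in $p$ at $p=q$ is $\nabla G(q)$. Hence
\begin{align}
\label{expansion}
L(p,q)=G(q)+\langle\nabla G(q),p-q\rangle+a(q)(p_1-q_1)(p_2-q_2).
\end{align}
Evaluating this polynomial identity at $p=0$ gives
$l_{00}=G-\langle\nabla G,q\rangle+q_1q_2a$. So, along a ray $q=su$,
\begin{align}
\label{ray}
\frac{d}{ds}\,\frac{G(su)}{s}=u_1u_2\,a(su)-\frac{l_{00}(su)}{s^2}.
\end{align}
For $0<\eta<\frac12$, let $u^+=(1-\eta,\eta)$, $u^-=(\eta,1-\eta)$ and
$J(s)=G(sc)-\frac12G(su^+)-\frac12G(su^-)$. Since $c$ is the midpoint of $u^+$
and $u^-$ and $l_{00}$ is convex, (\ref{ray}) implies
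\begin{align}
\label{J}
\frac14\,a(sc)\leq\frac{d}{ds}\,\frac{J(s)}{s}
+\frac{\eta(1-\eta)}{2}\big(a(su^+)+a(su^-)\big).
\end{align}
We integrate this over $[\epsilon,\frac12]$. At the upper end,
$J(\frac12)\leq B(l)$. At the lower end, properness gives
$G(\epsilon u^\pm)\leq L(\epsilon u^\pm,\epsilon c)$, so by (\ref{expansion})
and (\ref{sizes}),
\[
-\frac{J(\epsilon)}{\epsilon}
\leq-\epsilon\,(\tfrac12-\eta)^2\,a(\epsilon c)
\leq\frac\epsilon4\big(l_{10}(\epsilon c)+l_{01}(\epsilon c)\big)\lesssim1 .
\]
Further, $a\leq l_{11}+l_{00}$. By (\ref{sizes}), the last term of (\ref{J}) is
thus at most a constant times $(\eta/\epsilon)\log(1/(\epsilon\eta))$ on
$[\epsilon,\frac12]$. Letting $\eta\to0$ with $\epsilon$ fixed, we find that
$\int_\epsilon^{1/2}a(sc)\,ds$ is bounded from above, uniformly in $\epsilon$.
Now $0\leq l_{11}\leq a+l_{10}+l_{01}$, and $l_{00},l_{10},l_{01}$ are
integrable along this ray by the bounds above. Hence so is $l_{11}$. Since
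$\Delta L\leq\sum_yl_y$, this proves (\ref{integrable}).

\textit{Step 2: a loss for each scale.} For $0<\tau\leq\frac14$, let
$\sigma=\tau+q_1+q_2$, $x_1(q)=\tau+2q_1+q_2$ and $x_2(q)=\tau+q_1+2q_2$.
Define
\[
L_\tau(p,q)=\frac{\tau}{\sigma^2}(p_1-q_1)(p_2-q_2)
+A\sum_{i=1}^2\big[x_i(q)-x_i(p)\log x_i(q)\big].
\]
Both terms are stationary at $q=p$, where the first vanishes and the second is
minimal. The coefficient of $p_1p_2$ is the convex function $\tau/\sigma^2$.
The coefficient of $p_1$ and, up to an affine function, the constant
coefficient are
\[
-\frac{\tau q_2}{\sigma^2}-A(2\log x_1+\log x_2)\qquad\text{and}\qquad
\tau\Big[\frac{q_1q_2}{\sigma^2}-A(\log x_1+\log x_2)\Big].
\]
The coefficient of $p_2$ is symmetric to that of $p_1$. Since
$\tau,q_1,q_2\leq\sigma$, the second derivatives of $\tau q_2/\sigma^2$ and
$q_1q_2/\sigma^2$ along $v$ are bounded in absolute value by an absolute
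constant times $\|v\|^2/\sigma^2$. Since $x_i\leq2\sigma$,
\[
-(\log x_1+\log x_2)''\geq\frac{(2v_1+v_2)^2+(v_1+2v_2)^2}{4\sigma^2}
\geq\frac{\|v\|^2}{4\sigma^2}.
\]
So a single absolute constant $A$ makes all coefficients convex, for all
$\tau$. By the criterion at the start of Appendix D, $L_\tau$ defines an
admissible loss $l^\tau$. Its regret is at least the first term of $L_\tau$, so
\begin{align}
\label{scale}
\Delta L_\tau\big(c,(s,s)\big)\geq\frac{1}{144\,\tau}\qquad(0<s\leq\tau).
\end{align}
For fixed $q$, the values $l^\tau_y(q)$ are bounded uniformly in $\tau$. Any
combination of the losses $l^\tau$ with summable positive weights is therefore
admissible. For instance, the weights $\tau^\epsilon$ on the scales
$\tau=2^{-j}$, $j\geq2$, give a regret of order at least $s^{\epsilon-1}$.

\textit{Step 3: conclusion.} Let $l^*$ be any admissible loss. By
(\ref{integrable}), there are $\tau_j\in(0,\frac14]$ with
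$\Delta L^*(c,(\tau_j,\tau_j))\leq4^{-j}/\tau_j$. The loss
$l=\sum_{j\geq1}2^{-j}l^{\tau_j}$ is admissible, and by (\ref{scale}) its
regret at the same points is at least $2^{-j}/(144\,\tau_j)$. No finite $C$
satisfies $\Delta L\leq C\,\Delta L^*$, so $l^*$ is not universal.
\hfill$\square$

\begin{thebibliography}{12}

\bibitem{pw18}
A.~Painsky and G.~Wornell, ``On the universality of the logistic loss
function,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2018,
arXiv:1805.03804.

\bibitem{pw20}
A.~Painsky and G.~W. Wornell, ``Bregman divergence bounds and universality
properties of the logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol.~66,
no.~3, 2020.

\bibitem{reid2010}
M.~D. Reid and R.~C. Williamson, ``Composite binary losses,'' \emph{J. Mach.
Learn. Res.}, vol.~11, 2010.

\bibitem{vanerven2012}
T.~van Erven, M.~D. Reid, and R.~C. Williamson, ``Mixability is Bayes risk
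curvature relative to log loss,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.

\bibitem{vovk2015}
V.~Vovk, ``The fundamental nature of the log loss function,'' 2015,
arXiv:1502.06254.

\bibitem{savage1971}
L.~J. Savage, ``Elicitation of personal probabilities and expectations,''
\emph{J. Amer. Statist. Assoc.}, vol.~66, no.~336, 1971.

\bibitem{casalaina2017}
S.~Casalaina-Martin, R.~Frongillo, T.~Morgan, and B.~Waggoner,
``Multi-observation elicitation,'' in \emph{Proc. Conf. Learning Theory
(COLT)}, 2017, arXiv:1706.01394.

\bibitem{frongillo2022}
R.~Frongillo, D.~Kimpara, and B.~Waggoner, ``Proper losses for discrete
generative models,'' 2022, arXiv:2211.03761.

\bibitem{sason2016}
I.~Sason and S.~Verd\'u, ``$f$-divergence inequalities,'' \emph{IEEE Trans.
Inf. Theory}, vol.~62, no.~11, 2016.

\bibitem{acharya2017}
J.~Acharya, A.~Orlitsky, A.~T. Suresh, and H.~Tyagi, ``Estimating R\'enyi
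entropy of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~63,
no.~1, 2017.

\bibitem{rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{huber1965}
P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann.
Math. Statist.}, vol.~36, no.~6, 1965.

\end{thebibliography}

\end{document}
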